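# Loud and Clear: Loosely Stabilizing Finite-State Population Protocols under Unknown Communication Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study population protocols in which each agent has a read-only input and a constant number of states, and every transmitted symbol is noisy. Mallmann-Trenn, Maus and Pajak observed in simulations that noisy averaging with bounded values quickly loses the initial average, and asked what can be done about biased noise.

We show that neither bounded memory nor bias is an obstacle. Every predicate of the input counts that is decidable in randomized logarithmic space and polynomial time has a finite-state protocol with constant-length messages that works **from every initial configuration**. Examples are exact majority, parity, and the leading digits of the average. The protocol knows neither the population size $n$ nor the noise distribution. It needs only a memoryless channel and a fixed positive lower bound on the channel's quality. For example, one protocol handles all additive noise of variance at most $\sigma^2$, with any mean.

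For any fixed $\gamma>0$ and $\kappa$, after polynomially many steps all but a $\gamma$ fraction of the agents hold the correct answer for the next $n^\kappa$ steps, with probability at least $1-n^{-\kappa}$. No other predicate can be computed in this sense, even without noise.

## 1 Introduction

A population of $n$ anonymous agents wants to evaluate a function of its inputs, such as the average of $n$ sensor readings. In each step a random agent listens to a random partner and receives a corrupted copy of the partner's message.

Mallmann-Trenn, Maus and Pajak [20] analyzed the averaging dynamic in this setting. With unbounded real values and Gaussian noise, the agents stay near the initial average for about $n^2$ steps and then drift away. The agents that motivate the model have bounded memory, however, and the simulations in [20] show a much faster drift when the values are bounded. That paper leaves both bounded values and biased noise open. Behind these problems lies a question about the model itself:

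> What can agents with constant memory compute if every message is noisy and the noise distribution is unknown?

One might expect very little. Any message can be produced by noise, which defeats the usual uses of leaders and tokens. State counts typically fluctuate by $\sqrt n$, whereas parity and exact majority depend on a single agent. Our results, stated informally, are the following.

1. Finite-state agents can compute every randomized logspace predicate in polynomial time, with all but a small constant fraction of them correct. This is also the limit without noise (Theorems 1.1 and 1.2).
2. The noise may be strong, biased and unknown, provided that the channel is memoryless and a lower bound on its quality is fixed in advance.
3. No initialization is needed. The population recovers from arbitrary corruption of its states, and from changes to its inputs, its size or the channel.
4. In particular, bounded memory suffices to find and keep the average (Corollary 1.3). If the noise is known, one value from a bounded range per message is enough (Corollary 1.4).

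### 1.1 Motivation and Related Work

Sensors, insects and small robots have little memory and no calibrated model of their channel, and they cannot be restarted together. We therefore impose the three restrictions at once. The notion of recovery that we use, fast convergence followed by a long holding time, is the *loose stabilization* of Sudo et al. [24].

**Noisy averaging.** Gąsieniec, Kuszner, Spirakis and Stachowiak [15] recently stopped the drift in [20] by using decreasing step sizes. Their agents keep real values and unbounded counters, the noise is centered, and the limit need not be the initial average.

**The power of population protocols.** Noiseless finite-state protocols stably compute exactly the semilinear predicates [5]. If a polynomially small error is allowed, they simulate logspace machines [4]. That simulation starts from prescribed states and uses a leader and exact token counts. It is the closest precursor of our characterization. We found no published finite-state protocol that computes this class under constant noise, or from arbitrary initial states even without noise.

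**Noise and leaks in gossip models.** Broadcast and majority under constant noise are studied in [10, 13], with memory that grows with $n$. Boczkowski et al. [6] show that broadcast from one source needs $\Omega(n^2)$ noisy observations, so our polynomial time cannot in general be made nearly linear. Detection and comparison under spontaneous state changes have been solved with $O(\log n)$ states [1, 2]. Approximate majority has been solved with constantly many states when the fault rate vanishes with $n$ [3]. Dudek and Kosowski [11] give constant-state self-stabilizing broadcast without noise.

**Analog computation.** Large populations can implement polynomial differential equations [7, 17]. Differential equations can iterate the transition map of a machine by alternating between two banks of variables [8, 16]. Braverman, Schneider and Rojas [9] relate the memory of a noisy dynamical system to the logarithm of its inverse noise level. We use all three ideas.

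### 1.2 Formal Results

Let $k\in\mathbb N^\Sigma$ count the agents with each input from a finite alphabet $\Sigma$. The *clarity* $\lambda\le 1$ of a channel is defined in Section 2. It equals $1-2p$ for bit flips with probability $p$. It is positive for every additive noise distribution, and it is $\Omega(1/(1+\sigma))$ if the variance is at most $\sigma^2$.

**Theorem 1.1 (Computation from Any Configuration).** Let $f:\mathbb N^\Sigma\to\{\pm1\}$ be a BPL predicate (Definition 2.4). Fix $\lambda_0\in(0,1)$, $\gamma\in(0,1/2)$ and $\kappa\ge1$. There are a finite-state protocol, with constant-length messages and rational transition probabilities, and constants $C,n_0$ with the following property.

For every channel of clarity at least $\lambda_0$, every input with $n\ge n_0$ agents, every initial configuration of states and every $t\ge n^C$, with probability at least $1-n^{-\kappa}$, at least $(1-\gamma)n$ agents output $f(k)$ at every step in $[t,t+n^\kappa]$.

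**Theorem 1.2 (Converse).** Suppose a finite-state protocol with rational transition probabilities gives this guarantee for $f$ on the noiseless channel, from one prescribed initial state. Then $f$ is a BPL predicate.

**Corollary 1.3 (Averaging).** Let the inputs come from a fixed finite set of integers. With the guarantee of Theorem 1.1, the agents can compute the integer part and any fixed number of further binary digits of their average. They can also compute exact majority, the parity of the sum, and the bit held by a single source.

**Corollary 1.4 (One Bounded Value).** Fix a *known* additive noise distribution, for example the Gaussian noise of [20]. For this distribution, the guarantee of Theorem 1.1 can be met with messages that consist of one integer from a bounded range, even if received values are cut off to that range. The transition probabilities are then real numbers that depend on the distribution.

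Under Gaussian noise, $\gamma$ cannot be zero (Remark 6.1). Our results concern computational power: the exponent $C$ and the number of states are very large.

### 1.3 Technical Contributions

The agents store no data individually. Population averages of their bits follow a polynomial differential equation, and the computation takes place in these averages. There are four difficulties.

*The equation contains the unknown $\lambda$.* We store each number as a ratio of two averages. The channel attenuates both by the same factor, so the ratio is unaffected.

*A fixed equation does not know how much precision is available.* We extract a scale $n^{-\Theta(1)}$ from the noise itself, as the fluctuation around a very flat equilibrium. This scale drives a slow clock and provides a unit for counting.

*The initial state may be meaningless.* A continuous system can hang between two digital states [21]. Every decision therefore passes through an unstable equilibrium, which the noise forces it to leave, as in [19]. A watchdog then removes meaningless computations.

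*The machine has precision $n^{-c}$, but one agent changes the input frequencies by only $1/n$.* We let the input perturb the frequencies of free-running oscillators, and count how often they lap one another. Such a count has bounded error however long it runs. We expand the frequencies in powers of $1/n$ using correctors [23]. From the ratios of the counts, the machine recovers $k$ exactly although $\lambda$ is unknown.

## 2 Model

**Definition 2.1 (Protocol).** Agent $i$ has a read-only input $\sigma_i\in\Sigma$ and a state from a finite set. The state determines its output. In each step an ordered pair $(i,j)$ is drawn uniformly at random. Agent $j$ sends a word over $\{\pm1\}$ of fixed length, determined by its input and state. Agent $i$ updates its state by a randomized rule applied to its own input, its state and the received word. Nothing in the protocol depends on $n$.

We treat both usual schedulers, and the protocol may depend on which is used. We write $\iota=0$ if $i=j$ is allowed, as in [20], and $\iota=1$ otherwise.

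**Definition 2.2 (Channel).** A channel turns each transmitted symbol $\pm1$, independently, into a real random variable distributed as $Y_\pm$. Its *clarity* is $\lambda=\mathbb E[\operatorname{sign}(Y_+-Y_-)]$, with $Y_+$ and $Y_-$ independent.

For additive noise $Y_\pm=\pm1+N$, symmetry gives $\lambda\ge\mathbb P[|N-N'|<2]>0$, where $N'$ is an independent copy of $N$. If $\operatorname{Var}N\le\sigma^2$, then $O(1+\sigma)$ unit intervals carry $3/4$ of the mass of $N$. Hence $\lambda=\Omega(1/(1+\sigma))$.

**Fact 2.3.** Send $s=1,-1,0$ as $(1,-1)$, $(-1,1)$, $(1,1)$ respectively, and decode the sign of the difference of the two received values. The decoded symbol lies in $\{-1,0,1\}$ and has mean $\lambda s$.

We always use this code, so the channel matters only through $\lambda\in[\lambda_0,1]$.

**Definition 2.4 (BPL Predicate).** A predicate $f$ is a *BPL predicate* if a randomized algorithm, given $k$ in binary, computes $f(k)$ with error probability at most $1/3$, in space $O(\log n)$ and time $n^{O(1)}$.

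**Notation.** Put
$$\varepsilon=1/n,\qquad \theta=k/n,\qquad \eta=n^{-1/2}\ln n,\qquad \Lambda=n^{1/200}.$$
Constants $c,C>0$ may depend on the protocol, but not on $n$, $\lambda$, the input or the initial configuration. Throughout, $n$ is large and $T$ is an arbitrary fixed polynomial time horizon. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. In martingale arguments, processes are stopped when a previously established bound fails.

## 3 From Agents to Differential Equations

The state of an agent is a fixed list of bits $s_{ip}\in\{\pm1\}$. A message contains all the sender's bits and the indicators of its input. Each bit has a *rule*, which is a multi-affine function of the decoded symbols with values in $[-1,1]$. The listener picks one of its bits uniformly at random and resamples it with the mean given by that rule. A *fair bit* has rule $0$.

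We work in continuous time. Each bit of each agent is activated at rate one and chooses a uniform sender $j\in[n]$. If $\iota=1$, activations with $j=i$ are discarded. The resulting sequence of steps has the law in Definition 2.1.

Bits are grouped into *variables*, and all bits of a variable have the same rule. Let $F_a$ be a rational polynomial in the variables with $|F_a|\le3/4$ on the cube $[-1,1]^d$. To give variable $a$ the *polynomial rule* $F_a$, replace each power $z^j$ in $F_a$ by the average of all products of $j$ distinct bits among the first $r_a$ bits of $z$. This is the Bernstein construction familiar from Bernoulli factories [18].

The resulting multi-affine function $\hat F_a$ differs by $O(1/r_a)$ from $F_a$ evaluated at the means of those bits. Thus $|\hat F_a|\le7/8$ for large $r_a$. The rule of $a$ is $\hat F_a+b_a/8$, where $b_a$ is a fair bit used by no other variable. Each variable gets as many bits as the rules reading it require. Adding such bits does not change any existing rule.

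Let $\bar f_a(t)$ be the mean of the rule of $a$ over a uniform sender and the channel noise. Define
$$\dot z_a=-z_a+\lambda\bar f_a,\qquad z_a(0)=0.$$
Then $|z_a|\le1$. Write $z_p=z_a$ for a bit $p$ of $a$, and $z_p=0$ for a fair bit. For a nonempty set $A$ of bits, let
$$y_{\sigma,A}=\varepsilon\sum_{i:\,\sigma_i=\sigma}\ \prod_{p\in A}(\lambda s_{ip}-z_p),\qquad y_A=\sum_\sigma y_{\sigma,A}.$$

**Lemma 3.1 (Noisy Differential Equation).**

1. A variable with polynomial rule $F_a$ satisfies
$$\dot z_a=-z_a+\lambda F_a(z)+e_a,\qquad e_a=\frac\lambda8\,y_{\{b_a\}}+\lambda\sum_{A}\partial_A\hat F_a(z)\,y_A. \tag{1}$$
2. For any rules, $y_{\sigma,A}$ has drift $-|A|y_{\sigma,A}+O(\varepsilon)$, and makes jumps of size $O(\varepsilon)$ at rate $O(n)$.
3. W.o.p., all $|y_{\sigma,A}|\le\eta$ throughout $[2\ln n,T]$.

Let $\zeta$ be a vector of one or two variables with polynomial rules. For fixed constants $c,C$, call $\zeta$ *repelled* at time $t$ if
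$$\dot\zeta=M(t)\zeta+e+O(n^{-2/3}),\qquad \|M(t)\|\le C,\qquad \langle x,M(t)x\rangle\ge c|x|^2\ \text{ for all }x,$$
where $e$ is the noise in (1).

**Lemma 3.2 (Escape).** W.o.p., $\zeta$ is not repelled throughout any subinterval of $[0,T]$ of length $\ln^3n$.

Both lemmas are proved in Appendix B.

## 4 A Machine that Recovers from Any State

### 4.1 Components

Let $h(s)=h_0(1-s/2)^J$. Here $h_0\ge8/\lambda_0$ is an integer, and $J$ is so large that $\sqrt s\,h(s)\le1/2$ on $[0,2]$. Fix $c_0>0$ with $h(c_0^2)\ge h_0/2$. The equation $\lambda h(\varrho^2)=1$ defines a radius $\varrho\in(c_0,1/2]$.

We use three components. Below, $\Omega$, $U$ and $H$ are polynomials, and their bounds hold on the whole cube.

- An **oscillator** is a pair of variables $\zeta\in\mathbb C$ with rule $h(|\zeta|^2)\zeta+i\Omega\zeta$, where $|\Omega|\le1/4$.
- An **integrator** is a pair $z=(z_0,z_1)$ with rules $h(|z|^2)z_0$ and $h(|z|^2)z_1-z_1^{199}/8+z_0^2U$, where $|U|\le1/8$. Its *value* is $x=z_1/z_0$.
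- A **switch** is a variable $u$ with rule $Hh(u^2)u+U$, where $0\le H\le1$ and $|U|\le1/4$. It is *high* when $H\ge1/2$ and *low* when $H\le1/(2h_0)$.

**Lemma 4.1 (Components).** W.o.p. the following hold on $[n,T]$.

1. Each oscillator has $|\zeta|=\varrho+O(\eta)$, and its argument has derivative $\lambda\Omega+O(\eta)$.
2. Each integrator has $|z_0|\ge c$ and
$$\dot x=-\tfrac\lambda8z_0^{198}x^{199}+\lambda z_0U+O(\eta). \tag{2}$$
3. Each switch behaves as follows.
   - (a) If it is low and $U=0$, then $|u|=O(\eta)$ after time $O(\ln n)$, for as long as these conditions last.
   - (b) If it is high and $U=O(\eta^2)$, then $|u|\ge c_0$ after time $\ln^3n$. The inequality $|u|\ge c_0$ and the sign of $u$ persist for as long as these conditions last.
   - (c) Suppose $U\ge\Lambda^{-60}$ during an interval that contains a low period of length $\ln^2n$. Suppose that afterwards the switch is high and $U\ge-O(\eta^2)$. Then $u\ge c_0$ from time $O(\ln n)$ after that interval. The same holds with signs reversed.

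Now take $m$ integrators with $U=0$, and let $\delta$ be the sum of the squares of their variables $z_1$. Their drift pulls $\delta$ toward zero, while the noise keeps it away from zero.

**Lemma 4.2 (A Scale from Noise).** For every fixed $\kappa'$ and polynomial horizon $T$, if the constant $m$ is large enough, then with probability at least $1-n^{-\kappa'}$,
$$\Lambda^{-3}\le\delta\le\Lambda^{-1}\quad\text{throughout }[n^3,T]. \tag{3}$$

The proofs are in Appendix C. In the rest of this section we assume the conclusions of both lemmas.

### 4.2 The Finite Control

We implement an automaton whose states are all the sign patterns of some fixed length. It has finitely many *registers*, each of which is an integrator. A *form* is a rational linear combination of register values and $\delta,\delta^4,\delta^{12}$. Each state $I$ performs one of two actions:

- it assigns to a register a form in the other registers and the powers of $\delta$;
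- it tests the sign of a form or of a *signal*, which is a polynomial in the oscillators of Section 5.

The next pattern is determined by $I$, except that one designated bit receives the result of a test.

The *clock* is an oscillator with $\Omega=c_*\delta$. Here and below, $c_*>0$ is a rational constant small enough for the bounds on $\Omega$ and $U$. For $i=1,2$, choose closed arcs $A_i^1\subset\dots\subset A_i^5$ of the circle, each in the interior of the next, with $A_1^5\cap A_2^5=\emptyset$.

There are two *banks* of switches, called *latches*, with one latch in each bank for each bit of the pattern. A bank *shows* $I$ if its latches have the signs of $I$ and absolute values at least $c_0$. For each bank $i$ and pattern $I$ there is also a switch $g_{i,I}$ with $U=0$, called a *gate*. By Fact A.3, we can choose the polynomials $H$ so that the following hold whenever the clock has modulus at least $c_0$.

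- The latches of bank $i$ are low when the clock is in $A_i^1$, and high when it is outside $A_i^2$.
- The gate $g_{i,I}$ is high when the clock is in $A_i^3$ and the other bank shows $I$. It is low when the clock is outside $A_i^4$, and whenever the other bank shows a different pattern.

Let $D$ be the product of $z_0^2$ over all registers. Then $D\ge c$, and $D$ times any form is a polynomial.

A latch of bank $i$ has input $U=c_*\sum_Ig_{i,I}^2S_I$. Here $S_I=\pm1$ is the corresponding bit of the successor of $I$. For the result of a test, $S_I$ is instead the signal, or $D$ times the form. A register $x$ has input
$$U=c_*z_0D\sum_{i,I}g_{i,I}^2\,(\ell_I-x),$$
where the sum is over the states $I$ that assign a form $\ell_I$ to $x$.

**Lemma 4.3 (One Step).** From time $2n^3$ on, the system executes the automaton, starting in some state. Each step takes time between $c\Lambda$ and $C\Lambda^3$, and has the following properties.

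1. A test returns the correct sign if the tested quantity has absolute value at least $\Lambda^{-50}$ throughout the step. Otherwise it returns some sign. All other bits of the next pattern are correct.
2. A register that is not assigned moves only toward $0$, up to an error $\Lambda^{-95}$. If its absolute value is at most $\Lambda^{-1/2}$, it changes by at most $\Lambda^{-95}$.
3. If an assigned form stays in $[-\Lambda^{-1/2},\Lambda^{-1/2}]$, the register ends within $\Lambda^{-95}$ of the range of that form during the step.

Moreover, bank $i$ shows the pattern last loaded into it whenever the clock is outside $A_i^5$.

*Proof.* By (3), the clock passes from one arc endpoint to the next in time between $c\Lambda$ and $C\Lambda^3$. This is much longer than any switch needs to react.

When the clock leaves $A_i^4$, the gates of bank $i$ are low and decay to $O(\eta)$. The latches of bank $i$ are then high and have input $O(\eta^2)$. By Lemma 4.1(3b), the bank shows a pattern when the clock leaves $A_i^5$, whatever happened earlier. It keeps this pattern until the clock returns to $A_i^5$.

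A step begins when the clock enters one of the arcs $A_i^5$. While the clock crosses this arc, the other bank shows a fixed pattern $I$. All gates except $g=g_{i,I}$ remain $O(\eta)$, and $|g|\ge c_0$ while the clock is in $A_i^2$. Lemma 4.1(3c) now gives part 1.

By (2), the assigned register satisfies
$$\dot x=a(t)g^2(\ell_I-x)-a'(t)x^{199}+O(\eta),\qquad c\le a,a'\le C.$$
The other registers satisfy the same equation without the first term. We have $g^2\ge c_0^2$ for a time $\Omega(\Lambda)$, and $(\eta+\Lambda^{-199/2})\Lambda^3=o(\Lambda^{-95})$. Parts 2 and 3 follow. ∎

### 4.3 Counters and Recovery

A *counter program* has finitely many counters with values in $\mathbb N$. Its instructions increment, decrement or zero-test a counter, test a signal, write an output bit, or *restart*. A restart clears the counters and returns to the first instruction. It keeps the output bit, which is part of the control state.

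**Proposition 4.4 (Counter Machine).** For every counter program and constant $C_0$, there is an automaton with the following properties.

1. From arbitrary register values and an arbitrary control state, it restarts within time $n^{O(1)}$.
2. After a restart it executes the program correctly, as long as the counters are at most $\Lambda^{1/2}$ and at most $n^{C_0}$ instructions have been executed. Each instruction takes time between $1$ and $O(\Lambda^{7/2})$. Signal tests behave as in Lemma 4.3.

The exponents do not depend on $m$.

*Proof.* Add $d>400C_0$ further counters, called the *odometer*. It lists $\mathbb N^d$ in order of increasing sum, using the successor rule for compositions [22]. Let $o_i$ be its first nonzero entry. If there is none, or if $i=d$, the next tuple is $(o_d+1,0,\dots,0)$. Otherwise put $t=o_i$, and set $o_i\leftarrow0$, $o_1\leftarrow t-1$ and $o_{i+1}\leftarrow o_{i+1}+1$, in this order.

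A counter with value $N_j$ is represented by a register $x_j\approx N_j\cdot\mathtt{unit}$. The automaton repeats the following *pass*. It uses a temporary register when a variable occurs on both sides of an assignment.

1. Set $\mathtt{dog}\leftarrow0$ and $\mathtt{unit}'\leftarrow\delta^{12}$.
2. For each counter $j$, set $x_j'\leftarrow0$. While $x_j-\mathtt{unit}/2>0$, do the following:
   - set $x_j\leftarrow x_j-\mathtt{unit}$ and $x_j'\leftarrow x_j'+\mathtt{unit}'$;
   - set $\mathtt{dog}\leftarrow\mathtt{dog}+\delta^4$;
   - restart if $\mathtt{dog}-\delta>0$ or $-\mathtt{dog}-\delta>0$.
3. Set $\mathtt{unit}\leftarrow\mathtt{unit}'$ and $x_j\leftarrow x_j'$ for all $j$.
4. Execute one instruction and advance the odometer. A zero test compares $x_j$ with $\mathtt{unit}/2$, and decrementing zero has no effect.

A restart sets all $x_j\leftarrow0$ and $\mathtt{unit}\leftarrow\delta^{12}$, and begins a new pass. Unused control states lead to a restart.

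Once both tests of the watchdog $\mathtt{dog}$ have been passed, $|\mathtt{dog}|\le3\Lambda^{-1}$. Each further iteration raises it by at least $\Lambda^{-12}/2$, and the value $2\Lambda^{-1}$ forces a restart. So a new pass begins within $O(\Lambda^{11})$ steps from any state.

Consider a pass executed from its first line that reaches line 4. The primed registers are built from scratch and have size $O(\Lambda^{11}\cdot\Lambda^{-12})$. By Lemma 4.3, $\mathtt{unit}'$ drifts by $O(\Lambda^{-84})$ during the pass. Hence, regardless of the old register contents, after line 3 we have
$$x_j=N_j\cdot\mathtt{unit}+O(\Lambda^{-73}),\qquad \mathtt{unit}\ge\Lambda^{-36}/2,$$
for some integers $0\le N_j=O(\Lambda^{11})$.

From then on, all comparisons with $\mathtt{unit}/2$ have margin at least $\Lambda^{-37}$ and are correct. Each later pass therefore copies these integers exactly, unless it restarts. Errors do not accumulate, because every pass rebuilds the registers.

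Until a restart, the odometer takes distinct values with entries $O(\Lambda^{11})$. A restart thus occurs within $O(\Lambda^{11d})$ passes, which proves part 1.

In the situation of part 2, the odometer entries are $O(n^{C_0/d})\le\Lambda^{1/2}$. A pass then has $O(\Lambda^{1/2})$ steps, and $|\mathtt{dog}|=O(\Lambda^{-7/2})$ stays well below $\delta$. The watchdog never fires, and part 2 follows. ∎

## 5 Reading the Input Exactly

A *sensor* has a type $S\in\Sigma\cup\{*\}$ and an amplitude $\alpha\in\{0,\frac18,\frac28,\frac38,\frac48\}$. It consists of a fair bit $b$, a variable $v$, and an oscillator $\zeta$ with
$$\Omega=(1+v+v^2+v^4)/32.$$
For type $*$, the rule of $v$ is $\alpha$ times the decoded bit $b$. For type $\sigma$, it is this product multiplied by the decoded indicator that the sender has input $\sigma$. Sensors read no other part of the protocol.

Put $\chi_j=1$ for type $*$, and $\chi_j=\lambda\mathbf 1[\sigma_j=\sigma]$ for type $\sigma$. Then
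$$\dot v=-v+\beta,\qquad \beta=\lambda^2\alpha\varepsilon\sum_j\chi_js_{jb}.$$
Let $q=\varepsilon\sum_j\chi_j^2$. Thus $q=1$ for type $*$ and $q=\lambda^2\theta_\sigma$ for type $\sigma$.

Let $\varphi$ be the continuous argument of $\zeta$, and put $\omega=\lambda/32$. By Lemmas 3.1 and 4.1, on $[n,T]$ we have $v,\beta=O(\eta)$ and $\dot\varphi=\omega+O(\eta)$. In particular, **all phase differences between sensors move at speed $O(\eta)$**. This is slow enough for the machine to follow.

We regard $\lambda=1/h(\varrho^2)$ as a function of $\varrho$.

**Lemma 5.1 (Frequencies).** For each type there is a polynomial
$$R(\alpha,\varepsilon)=\omega+\varepsilon R_1(\alpha)+\varepsilon^2R_2(\alpha)+\cdots$$
whose coefficients are polynomial in $\theta$ and rational in $\varrho$ over $\mathbb Q$, without poles for $0<\varrho<1$, such that the following hold.

1. $R_1$ has degree at most $2$, and its coefficient of $\alpha^2$ is $\omega\lambda^4q/2$.
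2. $R_2$ has degree at most $4$, and its coefficient of $\alpha^4$ is $3\omega\lambda^8q^2/4$.
3. W.o.p., for all $n\le s<t\le T$ with $t-s\ge n^{13}$,
$$\varphi(t)-\varphi(s)=(t-s)\big(R(\alpha,\varepsilon)+O(n^{-6})\big).$$

The proof is in Appendix D. We use one sensor of each type and amplitude. We add a second sensor of type $*$ and amplitude $1/2$, called the *reference*.

**Lemma 5.2 (Decoding).** Assume the conclusion of Lemma 5.1(3). Suppose we are given an integer $B$ with $n\le B\le n^{O(1)}$. Suppose we are also given, up to error $O(1)$, the number of quarter turns made by each sensor relative to the reference during an interval of length $t\ge n^{13}$. Then $k$ can be computed in space $O(\log n)$, without knowing $t$ or $\lambda$.

*Proof.* For each type, take the second finite difference of $R$ over the amplitudes $0,\frac18,\frac28$. It equals $\omega\lambda^4q\varepsilon/64+O(\varepsilon^2)$. For type $*$, also take the fourth difference over all five amplitudes. It equals $9\omega\lambda^8\varepsilon^2/2048+O(\varepsilon^3)$.

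Dividing by the second difference of type $*$ gives a fixed rational map
$$\Gamma(\theta,\varrho,\varepsilon)=\Big(\big(\lambda^2\theta_\sigma+\varepsilon G_\sigma\big)_{\sigma\in\Sigma},\ \ \varepsilon\big(\tfrac9{32}\lambda^4+\varepsilon G_0\big)\Big).$$
Choose a closed rational interval $\mathcal J\subset(0,1)$ containing all possible radii. For small $\varepsilon_0$, the functions $G_\sigma,G_0$ are smooth when $\theta$ is a probability vector, $\varrho\in\mathcal J$ and $0\le\varepsilon\le\varepsilon_0$.

The reference phase cancels in each finite difference, and $t$ cancels in the ratios. The data therefore determine $\Gamma$ at the true parameters up to $O(n^{-5})$.

We claim that $\Gamma$ has a Lipschitz inverse if $\varepsilon_0$ is small. Let two parameter triples be at distance $\Delta$, and their images at distance $E$. The last coordinate gives $|\varepsilon-\varepsilon'|=O(E+\varepsilon_0\Delta)$. The map $(\theta,\varrho)\mapsto\lambda^2\theta$ has a Lipschitz inverse, since its coordinates sum to $\lambda^2$ and $d\lambda/d\varrho>0$. The other coordinates therefore give
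$$|(\theta,\varrho)-(\theta',\varrho')|=O(E+|\varepsilon-\varepsilon'|+\varepsilon_0\Delta).$$
Hence $\Delta=O(E+\varepsilon_0\Delta)$, which proves the claim.

Enumerate all count vectors $k'$ with total $n'\in[1/\varepsilon_0,B]$, and all $\varrho'$ in a grid of mesh $B^{-3}$ in $\mathcal J$. Select a candidate for which $\Gamma(k'/n',\varrho',1/n')$ is closest to the data. This uses rational numbers with $O(\log n)$ bits.

The true $k$, together with the nearest grid point, is at distance $O(n^{-3})$ from the data. So the selected parameters are within $O(n^{-3})$ of the true ones. This forces first $n'=n$ and then $k'=k$. ∎

The sensors also provide random bits. Let $X$ be the phase difference between the reference and the other sensor of type $*$ and amplitude $1/2$.

**Lemma 5.3 (Coins).** Let $1\le N\le n^{O(1)}$. Let $n\le s\le s'\le T$ be stopping times such that, on $[s,s']$, we have $|X-X(s)|=O(N)$ and the conclusions of Lemmas 3.1(3) and 4.1 have not yet failed. Conditionally on the past at time $s$,
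$$\mathbb E[s'-s]=O(N^2n),\qquad \mathbb E[X(s')-X(s)]=O(1).$$

This is also proved in Appendix D.

## 6 Proofs of the Main Results

*Proof of Theorem 1.1.* We describe a Turing machine that can test signals, and then implement it by Proposition 4.4. A *failure* is the first violation of a conclusion of Lemmas 3.1, 4.1, 4.2 or 5.1. We argue up to the first failure.

**Following the phases.** The signals are the real and imaginary parts of $\zeta\overline{\zeta_{\rm ref}}$, for each sensor $\zeta$. In a *round*, the machine tests all signals and updates one integer for each sensor. We check below that a round takes time at most $\Lambda^5$. A phase difference therefore changes by $O(\eta\Lambda^5)=o(1)$ during a round.

A test is correct if the corresponding sine or cosine has absolute value at least $1/10$. So the two tests identify a quadrant whose center is within distance $1$ of the phase difference, modulo $2\pi$. Consecutive lifted centers differ by less than $\pi$, so the lift is unique. The machine thus follows the increment of each phase difference, in quarter turns, with an error of at most $3$ radians.

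**An epoch.** After a restart, the machine proceeds as follows.

1. It counts the number $L$ of rounds until some recorded increment reaches four quarter turns.
2. It follows the phases for $L^{40}$ more rounds, and applies Lemma 5.2 with $B=L^3$.
3. It runs the algorithm for $f(k)$ a total of $n$ times, and takes the majority answer.
4. It writes the answer and restarts.

Stage 1 takes time $\Omega(1/\eta)$, so $L\ge n^{1/3}$. By Lemma 5.1, the second difference of the phases of type $*$ grows by $\Omega(n^{12})$ in time $n^{13}$. Hence $L\le2n^{13}$. The hypotheses of Lemma 5.2 hold, and stage 2 finds $k$.

Suppose one run of the algorithm uses at most $n^a$ coins, and put $N=n^{a+1}$. To toss a coin, the machine follows $X$ until the recorded increment reaches $\pm N$ quarter turns, and returns its sign. The true increment is then $\pm\pi N/2+O(1)$. By Lemma 5.3, the coin has bias $O(1/N)$ conditionally on the past.

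For the analysis only, if a failure or the horizon interrupts a toss, complete it by a coin whose mean is the true increment divided by $\pi N/2+10$, and use fair coins afterwards. The bound on the conditional bias then holds for every toss.

Each run is consequently correct with conditional probability at least $0.6$. By Azuma's inequality, the majority is correct w.o.p. Repeated use of Lemma 5.3 and Markov's inequality also shows that each toss ends within time $N^2n^2$ w.o.p.

**Implementation.** An epoch uses at most $C'\ln n$ bits of space and $n^{C'}$ Turing machine steps. The constant $C'$ does not depend on how we implement the machine, provided that rounds take time between $1$ and $\Lambda^5$.

Store the tape as two stacks. Distribute the digits of each stack cyclically among a constant number of counters, so that every counter is at most $\Lambda^{1/2}$. A push or pop is a doubling or halving, and costs $O(\Lambda^{1/2})$ instructions.

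Apply Proposition 4.4 with $C_0=C'+1$. A Turing machine step then takes time $O(\Lambda^4)$. A round has polylogarithmically many steps, so it takes time at most $\Lambda^5$. The bounds on space and on round length now hold together by induction over the execution.

From any initial configuration, a restart occurs within polynomial time. W.o.p. every later epoch before the horizon writes $f(k)$. So from some time $n^{C_1}$ on, the output bit of the control is $f(k)$. The exponent $C_1$ does not depend on $m$.

**The agents' outputs.** Let $u_1,u_2$ be the two latches that hold the output bit. Let $E_\pm$ be the set of points at which the clock has modulus at least $c_0$ and, for each $i$, either the clock is in $A_i^5$ or $\pm u_i\ge c_0$. These sets are compact and disjoint.

By Fact A.3, there is a polynomial $F$ with $|F|<1$ on the cube and $\pm F\ge1-\gamma$ on $E_\pm$. Add a variable with rule $\hat F$, without a fair bit, and let each agent output the first bit $p$ of this variable. Its population mean is $(z_p+y_{\{p\}})/\lambda$.

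By Lemma 4.3, the system eventually stays in $E_{f(k)}$. By (1), after a further time $O(\ln n)$, the fraction of wrong outputs is at most $\gamma/2+o(1)$. Increase $C_1$ to cover these delays.

**Choice of constants.** Put $C=C_1+2$ and $T=n^C+n^\kappa$. Choose $m$ by Lemma 4.2 with $\kappa'=\kappa+1$, and then choose $c_*$ and the remaining numbers of bits. The total failure probability is at most $n^{-\kappa}$.

Interactions occur at rate $\Theta(n)$. So w.o.p. the steps numbered $n^C,\dots,n^C+n^\kappa$ all occur during the time interval $[n^{C_1},T]$. This proves the theorem for $t=n^C$. Since the initial configuration was arbitrary, the Markov property gives it for all larger $t$. ∎

*Proof of Theorem 1.2.* Store the number of agents with each input and state, using $O(\log n)$ bits. Simulate $n^C$ steps, approximating each random choice with $O(\log n)$ coins, and return the majority output. ∎

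*Proof of Corollary 1.3.* Each required digit, and each of the listed predicates, is computable from $k$ in space $O(\log n)$. Run the finitely many protocols together, with a smaller $\gamma$ and a larger $\kappa$. ∎

*Proof of Corollary 1.4.* Run the protocol of Theorem 1.1 on a Gaussian channel. Number the possible input–state pairs of the sender by $j=1,\dots,J'$. Let $P_j(s,s')$ be the probability that a listener moves from $s$ to $s'$. For fixed $s,s'$, these numbers are either all zero or all positive.

On the given channel, send $j$ as the integer $jW$, and decode to the nearest such integer. Cutting off to $[W,J'W]$ does not affect this decoding. As $W\to\infty$, the decoding matrix $\Pi$ tends to the identity. For large $W$, the numbers $\tilde P_j=\sum_l(\Pi^{-1})_{jl}P_l$ are therefore nonnegative, and they sum to one over $s'$. Applying $\tilde P$ to the decoded value reproduces $P$ exactly. ∎

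**Remark 6.1 (Some Agents Must Be Wrong).** Under Gaussian noise, the set of transitions that an agent can make does not depend on the sender. Consider any finite-state protocol for parity. Start all agents with input $1$ in one closed strongly connected class of their transition graph. For one of the two inputs with $n$ or $n-1$ ones, this class contains a state with the wrong output. During any $n$ steps, each of these agents moves to that state and remains there with probability bounded below. So the expected fraction of wrong outputs is bounded away from zero at every step $t\ge n$.

## 7 Conclusion and Open Problems

Finite-state populations can compute all BPL predicates in polynomial time under unknown memoryless noise of clarity bounded below, and can do so from any configuration. The drift observed in [20] is thus a property of the averaging dynamic and is not forced by bounded memory. We have not analyzed that dynamic itself, and do not address the conjecture in [20] about its tails.

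Three questions remain. Does Theorem 1.1 hold with a single noisy bit per message? Can the holding time be made superpolynomial? How close to $n^2$ steps can a finite-state protocol come for exact majority under noise?

## A Auxiliary Claims

**Theorem A.1 ([14]).** Let $Z$ be a martingale with jumps of size at most $j$ and predictable quadratic variation at most $W$ on $[0,t]$. Then
$$\mathbb P\Big[\sup_{s\le t}|Z_s-Z_0|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2(W+jx)}\Big).$$

**Fact A.2 ([12, Chapter 11]).** Resample $n$ independent fair signs, each at rate $1+o(1)$. If their sum divided by $\sqrt n$ converges at time zero, it converges weakly on bounded time intervals to a nondegenerate Ornstein–Uhlenbeck process. The limit gives positive probability to every uniform neighborhood of every continuous path with the same starting point.

**Fact A.3.** Let $E,E'$ be disjoint compact subsets of a cube, let $a<a'$, and let $\epsilon>0$. There is a rational polynomial with values in $(a,a')$ on the cube that is within $\epsilon$ of $a$ on $E$ and within $\epsilon$ of $a'$ on $E'$. This follows from the Weierstrass approximation theorem.

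## B Missing Proofs: Differential Equations (Section 3)

*Proof of Lemma 3.1.* The decoded symbols are independent given the sender. By Fact 2.3, the mean of a multi-affine rule is its value at $\lambda s_j$. Expand this value around $z$ and average over $j$. Since $\hat F_a$ equals $F_a$ when all bits of each variable are given the same value, we obtain (1).

If $\iota=0$, the drift of $\lambda s_{ip}-z_p$ is
$$\lambda(\bar f_p-s_{ip})-(-z_p+\lambda\bar f_p)=-(\lambda s_{ip}-z_p).$$
No two bits jump at once, so a product over $A$ has drift $-|A|$ times itself. Discarding self-interactions changes the drift by $O(\varepsilon)$. This proves part 2.

By variation of constants,
$$y_{\sigma,A}(t)=e^{-|A|t}y_{\sigma,A}(0)+\int_0^te^{-|A|(t-s)}\,dZ_s+O(\varepsilon), \tag{4}$$
where the martingale $Z$ has jumps $O(\varepsilon)$ and quadratic variation rate $O(\varepsilon)$. By Theorem A.1, its oscillation on a unit interval exceeds $c\eta$ with probability $e^{-\Omega(\ln^2n)}$. Take a union bound over unit intervals, integrate by parts on each, and sum the geometric series. This proves part 3. ∎

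*Proof of Lemma 3.2.* Let $b$ be the fair bit of the first coordinate of $\zeta$. Put
$$\xi=\sqrt n\,y_{\{b\}},\qquad Y=\sqrt n\sum_{A\not\ni b}|y_A|.$$
While $\zeta$ is repelled, $w=\sqrt n\,\zeta$ satisfies
$$\dot w=Mw+\tfrac\lambda8\,\xi\,\mathbf e_1+O(Y+1), \tag{5}$$
where $\mathbf e_1$ is the first coordinate vector.

The bits $b$ evolve independently of the activations and coins of all other bits. So (4) remains valid for $A\not\ni b$ after conditioning on their entire trajectory. Given the past at time $t$ and this trajectory,
$$\mathbb E\,Y(t+s)\le e^{-s}Y(t)+C.$$
Given only the past, $\mathbb E|\xi(t+s)|\le e^{-s/2}|\xi(t)|+C$.

We show that, from any state, repulsion ends within time $O(\ln n)$ with probability bounded below. After time $2\ln n$, with probability at least $1/2$ we have $Y+|\xi|\le C_1$, for a constant $C_1$. We continue from such a state.

*Growth.* Suppose $Y+|\xi|\le C_2$ and $|w|\ge K$, where $K$ is large in terms of $C_2$. While $\zeta$ is repelled,
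$$\frac{d|w|}{dt}\ge c|w|-C(Y+|\xi|+1).$$
By Markov's inequality, with probability at least $1/2$,
$$C\int_0^\infty e^{-cs}(Y+|\xi|+1)\,ds\le K/2.$$
On this event $|w(s)|\ge Ke^{cs}/2$. Since $|w|\le2\sqrt n$, repulsion ends within time $O(\ln n)$.

*A kick.* It remains to reach this situation from $|w|<K$ and $Y+|\xi|\le C_1$. Fix a small constant $t_0>0$. For every large constant $K'$, Fact A.2 and compactness of the set of starting values give a probability bounded below for the event
$$\int_0^{t_0}\xi\ge K',\qquad \int_0^{t_0}|\xi|\le2K',\qquad |\xi(t_0)|\le1.$$
Conditionally on it, with probability at least $1/2$ we have $Y(t_0)+\int_0^{t_0}Y\le C_3$. The constant $C_3$ does not depend on $K$ or $K'$.

The propagator of $M$ on this interval is $I+O(t_0)$. So if repulsion persists, (5) gives
$$|w(t_0)|\ge cK'-C(K+C_3+1).$$
Choose $C_2=\max(C_1,C_3+1)$, then $K$, and finally $K'$ so that the right side is at least $K$.

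An interval of length $\ln^3n$ contains $\Omega(\ln^2n)$ consecutive attempts. All of them fail with probability $e^{-\Omega(\ln^2n)}$. A union bound over integer starting times completes the proof. ∎

## C Missing Proofs: The Machine (Section 4)

*Proof of Lemma 4.1.* Assume the conclusions of Lemmas 3.1 and 3.2.

(1) An oscillator is repelled while $|\zeta|\le c_0$, so it reaches modulus $c_0$. We have
$$\frac{d|\zeta|}{dt}=|\zeta|\big(\lambda h(|\zeta|^2)-1\big)+O(\eta).$$
Since $h'(\varrho^2)\le-c$, the modulus reaches $\varrho+O(\eta)$ in time $O(\ln n)$ and stays there. The formula for the argument follows from (1).

(2) Put $s=|z|^2$ and $G=\lambda h(s)-1$. Then
$$\dot z_0=Gz_0+e_0,\qquad \dot s/2=sG-\tfrac\lambda8z_1^{200}+O(z_0^2+\eta). \tag{6}$$
Choose small constants $c_1,c_2$. If $G\le c_1$ and $|z_0|\le c_2$, then $|z_1|\ge c_0/2$, and (6) gives $\dot s\le-c$. So after a bounded time in the strip $|z_0|\le c_2$, we have $G\ge c_1$, and this remains true while the process is in the strip. The variable $z_0$ is then repelled, and must leave the strip.

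On any later visit to the strip, $G\ge-1$ allows $|z_0|$ to shrink by only a constant factor before $G\ge c_1$ holds again. Thus $|z_0|\ge c$ from then on. Differentiating $z_1/z_0$ cancels $G$ and gives (2).

(3) We have $\dot u=(\lambda Hh(u^2)-1)u+\lambda U+O(\eta)$. The coefficient of $u$ is always at least $-1$. It is at most $-1/2$ when the switch is low, and at least $1$ when the switch is high and $|u|\le c_0$. This gives (a) and, with Lemma 3.2, also (b).

In (c), the low period brings $u$ above $\lambda_0\Lambda^{-60}/2$. At this level $\dot u>0$ whenever $U\ge\Lambda^{-60}$, for any value of $H$. Afterwards $\dot u\ge u-O(\eta)\ge u/2$ until $u$ reaches $c_0$, and it cannot fall below $c_0$ again. ∎

*Proof of Lemma 4.2.* In this proof the constants $c,C$ do not depend on $m$, unless they carry a subscript.

By (2), each of the $m$ integrators has $|x|=O(\eta^{1/199})$ from time $2n$ on. This gives $\delta\le\Lambda^{-1}$. Equation (6) then gives $G=O(\eta)$, and hence $\dot z=O(\eta)$, from time $3n$ on.

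By (1), the equation for $x$ has the exact form
$$\dot x=-a(z)x^{199}+\sum_Ac_A(z)y_A,$$
where $a$ and the $c_A$ are bounded and have bounded derivatives. Define
$$\tilde x=x+\sum_Ac_A(z)y_A/|A|=x+O(\eta).$$
By Lemma 3.1(2) and $\dot z=O(\eta)$, the drift of $\tilde x$ is $-ax^{199}+O(\eta^2)$.

Its jumps have size $O(\varepsilon)$, and its quadratic variation rate lies in $[c\varepsilon,C\varepsilon]$. The lower bound comes from the fair bit of $z_1$, which occurs in only one term, with coefficient $\lambda/(8z_0)$. Different integrators never jump together.

Let $V=\sum_{l=1}^m\tilde x_l^2$, and write $\mathcal L$ for the generator. If $V\le\Lambda^{-2}$, then $V^{100}\le\varepsilon$, and therefore
$$\mathcal LV\ge(cm-C-o(1))\varepsilon.$$
For large $m$ this is at least $\varepsilon$. The expected time to reach $V\ge\Lambda^{-2}$ is thus at most $n$ from any state. W.o.p. this level is reached between times $3n$ and $n^3$.

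Fix an integer $j\ge1$. For $V\ge\Lambda^{-5/2}$, jumps change $V$ by a factor $1+o(1)$, and its quadratic variation rate is at most $C\varepsilon V$. Taylor's formula gives, for $\Lambda^{-5/2}\le V\le\Lambda^{-2}$,
$$\mathcal LV^{-j}\le j\varepsilon V^{-j-1}\big(-cm+C(j+1)\big).$$
This is negative if $m$ is large in terms of $j$. For $V\ge\Lambda^{-2}$, we have $|\mathcal LV|\le V$, and so $\mathcal LV^{-j}\le C_j\Lambda^{2j}$.

Apply optional stopping from the time at which $V$ reaches $\Lambda^{-2}$. The probability that $V$ later falls to $\Lambda^{-5/2}$ before time $T$ is at most
$$C_j(T+1)\Lambda^{2j}\Lambda^{-5j/2}=C_j(T+1)\Lambda^{-j/2}.$$
Choose $j$ so that this is $o(n^{-\kappa'})$, and then choose $m$. Finally, $V\ge\Lambda^{-5/2}$ implies $\delta\ge\Lambda^{-3}$. ∎

## D Missing Proofs: The Sensors (Section 5)

*Proof of Lemma 5.1.* Write $\zeta=\varrho(1+r)e^{i\varphi}$. Our coordinates are $\varphi,r,v,\beta$ and all $y_{\sigma,A}$, where $A$ ranges over the nonempty sets of bits used by the sensor's own rules. Introduce the three *parameters*
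$$\varepsilon,\qquad \mu=\alpha\varepsilon,\qquad \tau=\alpha^2\varepsilon,$$
and treat them as independent symbols.

Give weight $1$ to $r$ and $v$, weight $2$ to $\beta$ and each $y_{\sigma,A}$, and weight $5$ to each parameter. We work with formal power series in these symbols. Their coefficients are trigonometric polynomials in $\varphi$, polynomial in $\theta$, and rational in $\varrho$ over $\mathbb Q(i)$, without poles in $(0,1)$.

**The generator.** By (1), the continuous coordinates satisfy
$$\dot\varphi=\omega(1+v+v^2+v^4)+\sum_Ac_Ay_A,\qquad \dot r=-\nu r+O(r^2)+\sum_Ac_A'y_A,\qquad \dot v=-v+\beta.$$
Here $\nu=J\varrho^2/(1-\varrho^2/2)>0$, the coefficients $c_A,c'_A$ are series of the stated kind, and no set $A$ in these sums contains $b$.

The remaining coordinates jump. Bit $p$ of agent $i$ flips at rate
$$\tfrac12(1-s_{ip}\bar f_p)-\tfrac{\iota\varepsilon}2\big(1-s_{ip}f_p(i)\big),$$
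where $f_p(i)$ is the mean of its rule when $i$ is the sender. For a bit of $v$, we have $\bar f_p=\beta/\lambda$ and $\varepsilon f_p(i)=\mu\lambda\chi_is_{ib}$. A flip changes each $y_{\sigma,A}$ by $\varepsilon$ times a polynomial in $s_i$ and $z$. A flip of $b$ also changes $\beta$ by $\pm2\lambda^2\mu\chi_i$.

Every function of an agent's signs is multi-affine in the quantities $\lambda s_{ip}-z_p$. Its population average, even if it also depends on the input, is therefore a linear combination of the $\theta_\sigma$ and the $y_{\sigma,A}$. Its coefficients are polynomial in $z$ and $\lambda^{\pm1}$. So all averages arising in the generator are series of the stated kind.

The drift of $\beta$ is $-(1-\iota\varepsilon)\beta$. The drift of $y_{\sigma,A}$ is $-|A|y_{\sigma,A}$ plus terms divisible by $\varepsilon$ or $\mu$.

Now apply Taylor's formula to the jumps. A term of order $j\ge2$, with $l$ derivatives in $\beta$, has the prefactor $n\varepsilon^{j-l}\mu^l$. This equals $\varepsilon^{j-l-1}\mu^l$ if $l<j$, and $\tau\mu^{j-2}$ if $l=j$. In both cases it is a product of $j-1$ parameters. The term therefore raises weights by at least $5(j-1)-2j\ge1$.

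It follows that the generator is $\mathcal L=\mathcal D+\mathcal N$, where $\mathcal N$ strictly raises weights and
$$\mathcal D=\omega\partial_\varphi-\nu r\partial_r-v\partial_v-\beta\partial_\beta-\sum_{\sigma,A}|A|\,y_{\sigma,A}\partial_{y_{\sigma,A}}.$$

**The corrector.** Every monomial, including its factor $e^{il\varphi}$, is an eigenvector of $\mathcal D$. Its eigenvalue is $il\omega-a\nu-a'$ with integers $a,a'\ge0$. This is nonzero for all $\varrho\in(0,1)$, unless the monomial consists of parameters only.

Start from $\mathcal L\varphi$, and proceed in order of increasing weight. Remove each monomial with nonzero eigenvalue by subtracting that monomial, divided by its eigenvalue, from the function to which $\mathcal L$ is applied. This creates only terms of higher weight. For every $K$ we obtain a polynomial $\Psi$ without terms of weight zero, and a polynomial $\mathcal R$ in the parameters, such that
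$$\mathcal L(\varphi+\Psi)=\mathcal R(\varepsilon,\mu,\tau)+(\text{terms of weight at least }K). \tag{7}$$
Taking real parts, we may assume that $\Psi$ and $\mathcal R$ are real.

The remainder in (7) is a polynomial in our symbols and $1/(1+r)$. When $r,v,\beta,y=O(\eta)$, it is $O(n^{-K/5})$. Moreover, $\Psi=o(1)$, and $\Psi$ makes jumps of size $O(\varepsilon)$ at rate $O(n)$.

Take $K=30$ and put $R(\alpha,\varepsilon)=\mathcal R(\varepsilon,\alpha\varepsilon,\alpha^2\varepsilon)$. By Theorem A.1, on an interval of length $t\ge n^{13}$ the martingale part of $\varphi+\Psi$ exceeds $n^{-6}t$ with probability $e^{-\Omega(n^{-11}t)}$. A union bound over integer endpoints proves part 3, since $\varphi$ is Lipschitz.

**The leading coefficients.** The degree bounds in parts 1 and 2 follow from the substitution defining $R$. The top coefficients are those of $\tau$ and $\tau^2$ in $\mathcal R(0,0,\tau)$.

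The description of $\mathcal L$ shows that it preserves the ideal generated by $r$, all $y_{\sigma,A}$, $\varepsilon$ and $\mu$. Setting these symbols to zero turns (7) into an identity for the operator
$$\omega(1+v+v^2+v^4)\partial_\varphi+(\beta-v)\partial_v-\beta\partial_\beta+\lambda^4q\tau\,\partial_\beta^2.$$
This diffusion has a stationary law in which $\varphi$ is uniform and independent of a centered Gaussian pair $(v,\beta)$. In this law,
$$\operatorname{Var}\beta=\lambda^4q\tau,\qquad \operatorname{Var}v=\lambda^4q\tau/2.$$
Take expectations in the identity. The term involving $\Psi$ vanishes, and the remainder is $O(\tau^{K/5})$. Hence
$$\mathcal R(0,0,\tau)=\omega\big(1+\tfrac12\lambda^4q\tau+\tfrac34\lambda^8q^2\tau^2\big)+O(\tau^3).$$
This proves parts 1 and 2. ∎

*Proof of Lemma 5.3.* Apply (7) to both sensors, with $K$ so large that $n^{-K/5}=o(1/(Nn))$. Let $\tilde X=X+o(1)$ be the difference of their corrected phases. The two sensors have the same $\mathcal R$, so the drift of $\tilde X$ is $O(n^{-K/5})$.

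We need a lower bound on its quadratic variation. In the construction of $\Psi$, the step of weight one adds $\omega v$. The step of weight two adds $\omega\beta+\omega v^2/2$ and multiples of the $y_{\sigma,A}$ with $b\notin A$. Terms of higher weight have derivatives $o(1)$ with respect to $\beta$ and the $y_{\sigma,A}$.

A flip of the bit $b$ of one sensor therefore changes $\tilde X$ by $(\omega+o(1))\lambda^2\varepsilon$ in absolute value. These flips occur at rate $\Omega(n)$, so the quadratic variation rate is $\Omega(1/n)$.

On $[s,s']$, the drift of $(\tilde X-\tilde X(s))^2$ is consequently at least
$$c/n-O(Nn^{-K/5})\ge c/(2n).$$
This square is $O(N^2)$, so optional stopping gives $\mathbb E[s'-s]=O(N^2n)$. Increase $K$ so that $N^2n^{1-K/5}=O(1)$. Optional stopping for $\tilde X$ then gives $\mathbb E[X(s')-X(s)]=O(1)$. ∎
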